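\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Number of Measurement-Driven States in Exponentially Stable Estimators of Persistently Excited Factorisable Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regressor extension and mixing (DREM) isolates one of $q$ unknown parameters by passing the measurement through $q-1$ filters. For a factorisable regression $y=m^\top\psi(\theta)$, with $\psi(\theta)\in\rea^p$, it uses $p-1$ filters and a monotonicity condition. We ask how many states must be driven by $y$ when any causal processing of $m$ is free. The estimator must be locally exponentially input-to-state stable, uniformly in time, for every persistently exciting regressor. If $\psi$ is smooth and injective, with Jacobian of rank $q$, on a compact convex set with interior, the answer is exactly $q$. First, fewer than $q$ states cannot estimate even one parameter, so linear DREM has minimal order. Second, $q$ states estimate all the parameters with global exponential convergence, for every $p$, without monotonicity and without filtering $y$.
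\end{abstract}

\section{Introduction}
\label{sec1}

This article determines how much dynamic extension a parameter estimator needs. The DREM procedure of Aranovskiy, Bobtsov, Ortega and Pyrkin \cite{DREM} applies the same filters to the regressor $m$ and to the measurement $y$, and then combines the filtered equations so that the unwanted unknowns cancel. The two sets of filters play different roles. Those driven by $m$ are insensitive to measurement noise and to parameter changes, and are shared by all regressions with the same regressor. Those driven by $y$ hold everything the estimator knows about the parameters. We count only the states driven by $y$, and allow unlimited causal computation with $m$. To our knowledge, the minimum of this count has not been studied.

The first question concerns the isolation of a single parameter. With first order filters, DREM spends $q$ such states on one parameter of a linear regression, which is what the gradient estimator spends on all of them. One might expect savings from filters that adapt to the regressor. Indeed, DREM is a functional observer \cite{ORTPRA}, and functional observers often have reduced order \cite{LUE,ROTZAM}. That theory treats a system given in advance, and if a persistently exciting (PE) regressor is given in advance, two states do suffice. We prove that {\em no saving is possible} when the regressor arrives on line. Every estimator that converges and is uniformly locally exponentially input-to-state stable for all PE regressors needs $q$ states, even if it is nonlinear, time-varying or has resets (Proposition \ref{pro1}). For linear estimators with fewer states we quantify the conflict between bias and recovery time (Proposition \ref{pro2}).

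The second question concerns factorisable regressions, in which $q$ parameters enter through $p\ge q$ known functions. The overparameterised gradient has $p$ states driven by $y$, the scheme of \cite{DREM} has $p-1+q$ with first order filters, and its successors \cite{ORTGRO,ORTROM} have $p+q$. The last three assume a form of monotonicity. Earlier designs without overparameterisation impose monotonicity on signal-dependent functions; see \cite{LIU} and the review in \cite{ORTGRO}. For a given regressor and generic poles, $q+1$ complex filters of $y$ determine an identifiable parameter \cite{BERAND,YIORT}, but this genericity result gives no inverse that is uniform in time. We prove that under PE the $q$ entries of the estimate are {\em the only states that need to be driven by $y$}. This holds for every smooth injective parameterisation with Jacobian of rank $q$ on a compact convex set, {\em with no monotonicity} (Proposition \ref{pro4}). The non-PE regressors also considered in \cite{DREM} are not covered.

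Section \ref{sec2} gives the lower bound. Section \ref{sec3} constructs the estimators, first in the partially monotonic case and then in general. Open questions are collected in Section \ref{sec4}.\\

\noindent{\bf Notation} The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\eone$ is the first basis vector. $D\psi$ is the Jacobian of $\psi$. The closed $d$-neighbourhood of a set $\Theta$ is $\Theta_d$. Regressors are measurable and bounded, and measurements are measurable and locally bounded.

\section{Isolating One Parameter Saves No States}
\label{sec2}

\subsection{Standard estimators and their order}

Consider the regression
\begin{equation}
\label{reg}
y_\theta(t)=m^\top(t)\psi(\theta),\qquad m(t)\in\rea^p,\quad \theta\in\Theta\subset\rea^q.
\end{equation}
The linear case is $p=q$, $\psi(\theta)=\theta$. The following is assumed throughout.

\begin{assumption}\em
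\label{ass1}
$\Theta$ is compact and convex, with nonempty interior. The map $\psi$ is $C^\infty$ near $\Theta$ and injective on $\Theta$, and $D\psi$ has rank $q$ on $\Theta$.
\end{assumption}

We write $m\in\mbox{PE}$ if there are $T,\delta>0$ such that
\begin{equation}
\label{pe}
\int_t^{t+T}m(\tau)m^\top(\tau)d\tau\ge\delta I_p,\qquad\forall t\ge0.
\end{equation}
In this case $\dot x=-mm^\top x$ is uniformly exponentially stable, with constants that depend only on $T$, $\delta$ and $\sup|m|$ \cite[Section 2.5]{SASBOD}.

Let $g(\theta)$ be the quantity of interest. An {\em estimator of order $N$} assigns to each regressor $m$ a system
\begin{equation}
\label{est}
\dot\xi=F_m(t,\xi,y),\qquad \hat g=h_m(t,\xi,y),\qquad\xi\in\rea^N.
\end{equation}
Resets $\xi(t)=R_m(t,\xi(t^-),y(t))$ at isolated instants determined by $m$ are allowed. Solutions are assumed unique and right-continuous. The only restriction on the assignment is {\em causality}: if two regressors agree on $[0,t]$, their systems coincide on $[0,t]$. Filters, clocks, data stacks and logic driven by $m$ alone are therefore not counted in $N$.

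The ability to recover from parameter changes is called alertness in the DREM literature \cite{ORTNEW}. We use the word in the following precise sense.

\begin{definition}\em
\label{def1}
Fix a Lipschitz map $\xi_0:\Theta\to\rea^N$, independent of $m$. Let $\xi(t,\theta)$ and $\hat g(t,\theta)$ be the state and output of \eqref{est} for $y=y_\theta$ and $\xi(0)=\xi_0(\theta)$. The estimator is {\em alert} for $m$ if these are defined for all $t\ge0$ and the following hold.
\begin{itemize}
\item[P1.] $\hat g(t,\theta)\to g(\theta)$ as $t\to\infty$, for every $\theta\in\Theta$.
\item[P2.] There is $C\ge1$, possibly dependent on $m$, with this property. For all $\theta\in\Theta$ and $t\ge t_0\ge0$, every solution with $|\xi(t_0)-\xi(t_0,\theta)|\le1/C$ and $\sup_{[t_0,t]}|y-y_\theta|\le1/C$ exists on $[t_0,t]$ and satisfies
\[
|\xi(t)-\xi(t,\theta)|+|\hat g(t)-\hat g(t,\theta)|\le Ce^{-(t-t_0)/C}|\xi(t_0)-\xi(t_0,\theta)|+C\sup_{[t_0,t]}|y-y_\theta|.
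\]
\end{itemize}
\end{definition}

Property P2 is uniform local exponential input-to-state stability of the noise-free solutions. The map $\xi_0$ may be constant. Letting it depend on $\theta$ also admits estimators that converge only locally. For linear regressions, the gradient estimator has order $q$ and is alert for every PE regressor.

\subsection{The lower bound}
\label{subsec22}

Only a small family of regressors is needed. Fix $2p-1$ unit vectors in $\rea^p$, any $p$ of which are linearly independent, and call them {\em letters}. A sequence of letters is {\em admissible} if each entry differs from the preceding $p-1$ entries. An infinite admissible sequence $a_0,a_1,\dots$ defines the {\em test regressor}
\begin{equation}
\label{test}
m(t)=\begin{cases}0,&k\le t<k+\frac12,\\ a_k,&k+\frac12\le t<k+1.\end{cases}
\end{equation}
All test regressors satisfy \eqref{pe} with the same $T$ and $\delta$. Every finite admissible sequence, or {\em word}, can be continued by at least $p$ different letters, and these span $\rea^p$.

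\begin{proposition}\em
\label{pro1}
Let Assumption \ref{ass1} hold and let $g:\Theta\to\rea$ be $C^1$ and not constant. Every estimator of $g(\theta)$ that is alert for all test regressors has order $N\ge q$.
\end{proposition}

The idea is that, if $N<q$, some direction in parameter space is always invisible in the state. The regressor can be chosen so that each new measurement is explained by a move in that direction. The estimator then never detects a small error in $g$.

\begin{proof}
Suppose $N<q$.

{\em Step 1: uniform constants.} The set $\cals$ of test regressors is a compact metrisable space in the product topology of sequences. For a word $w$, let $[w]$ be the set of sequences that begin with $w$. These sets are compact and form a basis of the topology. A word $w$ of length $k$ determines $m$ on $[0,k]$. By causality, it determines the functions
\[
\xi_w:=\xi(k,\cdot),\qquad g_w:=\hat g(k,\cdot).
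\]

For each integer $C$, the set of $m\in\cals$ for which P2 holds with constant $C$ is closed, because a violation occurs on a bounded time interval. These sets cover $\cals$. By Baire's theorem, one of them contains some $[w_0]$. Fix this $C$.

Apply P2 with $t_0=0$ to the noise-free solutions of two nearby parameters. Since $\Theta$ is convex, it follows that $\xi_w$ and $g_w$ have a common Lipschitz constant $B$ for all words $w$ extending $w_0$. In particular, for each $m\in[w_0]$, the convergence $\hat g(k,\cdot)\to g$ along integer times is uniform on $\Theta$.

Fix an integer $i\ge1$. The sets
\[
\Big\{m\in[w_0]\;:\;\sup_\Theta|\hat g(k,\cdot)-g|\le1/i\ \text{ for all integers }k\ge k_0\Big\},\qquad k_0=1,2,\dots,
\]
are closed and cover $[w_0]$. Applying Baire's theorem again and lengthening the resulting word, we find a word $w_i$ extending $w_0$, of length at least $p$, such that
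\begin{equation}
\label{almost}
\sup_\Theta|g_{w_iz}-g|\le1/i
\end{equation}
for {\em every} admissible continuation $z$, including the empty one.

{\em Step 2: passage to the limit.} Pass to a subsequence along which all $w_i$ end in the same $p-1$ letters. They then have the same countable set of continuations $z$. Fix $\theta^\circ\in\Theta$. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that, for every $z$,
\[
\xi_{w_iz}-\xi_{w_iz}(\theta^\circ)\;\longrightarrow\;X_z\quad\text{uniformly on }\Theta,
\]
where $X_z:\Theta\to\rea^N$ is Lipschitz. By Rademacher's theorem, there is an interior point $\theta$ at which all $X_z$ are differentiable and $Dg(\theta)\ne0$. Put
\[
L_z:=DX_z(\theta)\in\rea^{N\times q},\qquad J:=D\psi(\theta),\qquad G:=Dg(\theta).
\]

At integer times the measurement is zero for all parameters. Hence P2 with $t=t_0$ gives, for $v\in\rea^q$ and small $\varepsilon>0$,
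\[
|g_{w_iz}(\theta+\varepsilon v)-g_{w_iz}(\theta)|\le C|\xi_{w_iz}(\theta+\varepsilon v)-\xi_{w_iz}(\theta)|.
\]
Let $i\to\infty$ using \eqref{almost}, divide by $\varepsilon$ and let $\varepsilon\to0$. This yields
\begin{equation}
\label{read}
|Gv|\le C|L_zv|,\qquad\forall v,\ \forall z.
\end{equation}

{\em Step 3: choice of the regressor.} Let $z_0$ be the empty word and choose $u_0$ with $Gu_0=1$. Suppose $z_j$ and $u_j$ are defined. Since $N<q$, there is $v_j\ne0$ with $L_{z_j}v_j=0$. Then $Gv_j=0$ by \eqref{read}, and $Jv_j\ne0$ by Assumption \ref{ass1}. The letters that can follow $w_iz_j$ span $\rea^p$, so one of them, say $a$, has $a^\top Jv_j\ne0$. Define
\[
z_{j+1}:=z_ja,\qquad u_{j+1}:=u_j-\frac{a^\top Ju_j}{a^\top Jv_j}\,v_j.
\]
By construction,
\begin{equation}
\label{three}
L_{z_j}u_{j+1}=L_{z_j}u_j,\qquad a^\top Ju_{j+1}=0,\qquad Gu_{j+1}=1.
\end{equation}

{\em Step 4: a parameter jump that is not forgotten.} Fix an integer $n$ and take a regressor in $[w_iz_n]$. At the end of $w_i$, start the estimator from $\xi_{w_i}(\theta+\varepsilon u_0)$ and feed it $y_\theta$. For small $\varepsilon$ the solution exists by P2. Let $\zeta_j$ be its value $j$ time units later. We claim that
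\begin{equation}
\label{shadow}
d_j(\varepsilon):=\limsup_{i\to\infty}|\zeta_j-\xi_{w_iz_j}(\theta+\varepsilon u_j)|=o(\varepsilon),\qquad 0\le j\le n.
\end{equation}
We have $d_0=0$. If the claim holds for some $j<n$, the first identity in \eqref{three} gives
\[
\limsup_{i\to\infty}|\zeta_j-\xi_{w_iz_j}(\theta+\varepsilon u_{j+1})|\le d_j(\varepsilon)+|X_{z_j}(\theta+\varepsilon u_j)-X_{z_j}(\theta+\varepsilon u_{j+1})|=o(\varepsilon).
\]
By the second identity, $|y_\theta-y_{\theta+\varepsilon u_{j+1}}|=o(\varepsilon)$ on the next unit interval, uniformly in $i$. Applying P2 on that interval with the parameter $\theta+\varepsilon u_{j+1}$ gives $d_{j+1}(\varepsilon)=o(\varepsilon)$. This proves \eqref{shadow}.

On the other hand, P2 with the parameter $\theta$ gives
\[
|\zeta_n-\xi_{w_iz_n}(\theta)|\le Ce^{-n/C}B\varepsilon|u_0|.
\]
Combine this with \eqref{shadow}, let $i\to\infty$, divide by $\varepsilon$ and let $\varepsilon\to0$. We get $|L_{z_n}u_n|\le CBe^{-n/C}|u_0|$. By \eqref{read} and \eqref{three},
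\[
1=Gu_n\le C^2Be^{-n/C}|u_0|.
\]
Since $C$, $B$ and $u_0$ do not depend on $n$, this is false for large $n$.
\end{proof}

\subsection{Discussion}

Take the linear regression and $g(\theta)=\theta_1$. Proposition \ref{pro1} prompts two questions.
\begin{itemize}
\item[Q1.] Does the estimator of \cite{DREM} attain the bound?
\item[Q2.] Are causality, exact convergence and uniform stability all needed?
\end{itemize}
The next remarks answer both in the affirmative.
\begin{itemize}
\item[R1.] Use the filters $\dot m_{f_i}=-(\lambda+i)m_{f_i}+m$, $i=1,\dots,q-1$, with zero initial conditions, and let $\phi:=\det[m\ m_{f_1}\cdots m_{f_{q-1}}]$. For a test regressor, $m_{f_i}(k+\frac12)$ is a positive constant times $\sum_{j=1}^ke^{-(\lambda+i)j}a_{k-j}$. By multilinearity, for $k\ge q-1$, the value $\phi(k+\frac12)$ is a positive constant times
\[
\det\big[e^{-ij}\big]_{i,j=1}^{q-1}\,\det[a_k\ a_{k-1}\cdots a_{k-q+1}]+O(e^{-\lambda}),
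\]
uniformly in $k$ and in the regressor. For large fixed $\lambda$ this is bounded away from zero. On $(k+\frac12,k+1)$ we have $\dot\phi=-\sum_i(\lambda+i)\phi$, so $\phi\in\mbox{PE}$. The $q-1$ filters of $y$ and the scalar update of \cite{DREM} then form a uniformly exponentially stable linear system with bounded coefficients. It is alert for all test regressors and has order $q$. By Proposition \ref{pro1}, no extension of total order less than $q-1$, followed by a scalar update, achieves this.

\item[R2.] Suppose $m$ is known $T$ time units ahead. Let $W_j$ be the integral in \eqref{pe} over the window $[jT,(j+1)T)$, and run $\dot\xi_1=\eone^\top W_j^{-1}my$ on that window. At its end, copy $\xi_1$ into a hold state $\xi_2$ and reset $\xi_1$ to zero. With $\hat g=\xi_2$, this noncausal estimator satisfies P1 and P2 with two states, for every $q$.

\item[R3.] A causal version, on windows of length $\tau$, is
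\begin{equation}
\label{two}
\dot\ell=mm^\top(\eone-\ell),\qquad\dot\xi_1=(\eone-\ell)^\top my,
\end{equation}
where $\ell$ is reset to zero together with $\xi_1$. The vector $\ell$ depends only on $m$, so the order is two. Since $\xi_1=\ell^\top\theta$, under PE the error of $\xi_2$ is exponentially small in $\tau$. Data older than $2\tau$ have no effect. With fixed $\tau$, P2 holds and P1 holds approximately. With window lengths tending to infinity, P1 holds exactly, but the recovery time is not uniform.
\end{itemize}

\subsection{An example: linear estimators of reduced order}

The exponential relation between bias and memory in R3 cannot be improved by linear estimators of order less than $q$, apart from the constants. Keep $\psi(\theta)=\theta$. Suppose that, for each $m$, the dynamics, resets and output in \eqref{est} are linear in $(\xi,y)$, with solutions defined for all times and $\xi(0)=0$. For constant $\theta$ we can write $\xi(k)=L_k\theta$ and $\hat g(k)=\ell_k^\top\theta$. No stability is assumed.

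\begin{proposition}\em
\label{pro2}
There is $\Lambda\ge2$, depending only on the letters, such that every linear estimator of order $N<q$ has a test regressor with the following property. Let $k,n\ge0$ be integers and suppose $|\ell_j-\eone|\le\beta$ for $k\le j\le k+n$. If the parameter jumps from $\eone$ to $0$ at time $k$, then
\[
\hat g(k+n)\ge1-5\beta\Lambda^n.
\]
In particular, $\hat g(k+n)\le\frac12$ requires $\beta\ge\Lambda^{-n}/10$.
\end{proposition}

\begin{proof}
There is $\sigma\in(0,1]$ such that, for every unit vector $v$, any $q$ distinct letters include one with $|a^\top v|\ge\sigma$. Put $\Lambda:=1+1/\sigma$. By causality, $L_j$ is determined by $a_0,\dots,a_{j-1}$. Choose recursively a unit vector $v_j\in\ker L_j$ and an admissible letter $a_j$ with $|a_j^\top v_j|\ge\sigma$. Since $y(j)=0$, we also have $\ell_j^\top v_j=0$.

Set $u_k:=\eone$ and $u_{j+1}:=u_j-(a_j^\top u_j/a_j^\top v_j)v_j$, so that $|u_j|\le\Lambda^{j-k}$. We have $L_ju_{j+1}=L_ju_j$ and $a_j^\top u_{j+1}=0$. As $y=0$ after the jump, induction shows that the state at time $j\ge k$ is $L_ju_j$. Thus $\hat g(j)=\ell_j^\top u_j=\ell_j^\top u_{j+1}$, and for $k\le j<k+n$,
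\[
|\hat g(j+1)-\hat g(j)|=|(\ell_{j+1}-\ell_j)^\top u_{j+1}|\le2\beta\Lambda^{j+1-k}.
\]
These bounds sum to at most $4\beta\Lambda^n$, and $\hat g(k)\ge1-\beta$.
\end{proof}

\section{Factorisable Regressions without Filtering the Measurement}
\label{sec3}

If the entries of $\psi(\theta)$ are treated as independent unknowns, Proposition \ref{pro1} shows that isolating any one of them costs $p$ states. To reach order $q$ we give up exact cancellation of the unwanted terms. We cancel them only on average, and do so in the prediction error, so that the remainder vanishes at the true parameter.

The tool is a filter driven by the regressor alone,
\begin{equation}
\label{E}
\dot E=I_p-Emm^\top,\qquad E(0)=0.
\end{equation}
If $m\in\mbox{PE}$, each row of $E$ solves an exponentially stable linear equation with constant input. Hence $E$ is bounded in terms of $T$, $\delta$ and $\sup|m|$. It plays the part of the inverse information matrix in stochastic Newton methods \cite{LJUSOD}. We only use the identity
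\begin{equation}
\label{key}
Em\,[y_\theta-m^\top\psi(\hat\theta)]=(I_p-\dot E)[\psi(\theta)-\psi(\hat\theta)].
\end{equation}
Since $\dot E$ has a bounded integral, the classical change of variables of averaging theory \cite[Chapter 4]{SASBOD} applies, without any stationarity of $m$.

\subsection{First example}

Suppose $\psi$ is smooth and $L$-Lipschitz on $\rea^q$, and that some $Q\in\rea^{q\times p}$ and $\kappa>0$ satisfy
\begin{equation}
\label{mon}
(a-b)^\top Q[\psi(a)-\psi(b)]\ge\kappa|a-b|^2,\qquad\forall a,b\in\rea^q.
\end{equation}
This is the monotonicity condition of \cite{ORTROM}. The partial monotonicity of \cite{DREM} is the case $Q=P[I_q\ \ 0]$. Consider the estimator
\begin{equation}
\label{est1}
\dot{\hat\theta}=\gamma QEm\,[y-m^\top\psi(\hat\theta)].
\end{equation}
Only the $q\times p$ matrix $QE$ has to be computed.

Let $y=y_\theta$, $|m|\le1$ and $\|QE\|\le\mu$. Write $\tilde\theta:=\hat\theta-\theta$ and $\tilde\psi:=\psi(\hat\theta)-\psi(\theta)$. Then $\dot{\tilde\theta}=-\gamma Q(I_p-\dot E)\tilde\psi$ and $|\dot{\tilde\theta}|\le\gamma\mu L|\tilde\theta|$. Define
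\[
V:=\tfrac12|\tilde\theta|^2-\gamma\tilde\theta^\top QE\tilde\psi.
\]
In its derivative the terms with $\dot E$ cancel, leaving
\[
\dot V=-\gamma\tilde\theta^\top Q\tilde\psi-\gamma\dot{\tilde\theta}^\top QE\tilde\psi-\gamma\tilde\theta^\top QE\dot{\tilde\psi}\le-\gamma(\kappa-2\gamma\mu^2L^2)|\tilde\theta|^2.
\]
Choose
\begin{equation}
\label{gam}
0<\gamma\le\min\Big\{\frac1{4\mu L},\ \frac{\kappa}{4\mu^2L^2}\Big\}.
\end{equation}
Then $\frac14|\tilde\theta|^2\le V\le\frac34|\tilde\theta|^2$ and $\dot V\le-\frac23\gamma\kappa V$. We have proved the following.

\begin{proposition}\em
\label{pro3}
Let $\psi$ be smooth and $L$-Lipschitz on $\rea^q$ and satisfy \eqref{mon}. Let $m\in\mbox{PE}$, $|m|\le1$ and $\mu\ge\sup\|QE\|$. For $y=y_\theta$, the estimator \eqref{E}, \eqref{est1}, \eqref{gam} satisfies
\[
|\tilde\theta(t)|\le\sqrt3\,e^{-\gamma\kappa(t-t_0)/3}|\tilde\theta(t_0)|,\qquad\forall t\ge t_0\ge0.
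\]
\end{proposition}

\begin{remark}\em
The example $\psi(\theta)=[\theta-e^{-\theta}\ \ \cos\theta]^\top$ of \cite{DREM} is covered with $Q=[1\ \ 0]$, once the first entry is modified to the left of $\Theta$ so that its slope stays bounded and at least one. Adding further smooth Lipschitz entries, monotonic or not, leaves the order equal to one.
\end{remark}

\subsection{Second example}

Without monotonicity, the natural attempt is to replace $Q$ by a gain $K(\hat\theta)$. Dropping $\dot E$ from \eqref{key} gives the averaged system
\[
\frac{dx}{ds}=K(x)[\psi(\theta)-\psi(x)].
\]
Take the spiral $\psi(\theta)=e^\theta[\cos\theta\ \ \sin\theta]^\top$ on $\Theta=[0,4\pi]$, which satisfies Assumption \ref{ass1}. If $K(0)\ne0$, the function $K(0)[\psi(\theta)-\psi(0)]$ takes both signs on $[2\pi,4\pi]$. So, for every gain, $x=0$ is a false equilibrium for some $\theta\in[2\pi,4\pi]$. We overcome this obstruction with a gain that varies periodically.

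\subsection{A general result}

By Assumption \ref{ass1} and compactness, $\psi$ is smooth near $\Theta_{2d}$ and injective on it for some $d>0$. We modify $\psi$ outside $\Theta_{2d}$ so that it is smooth and compactly supported on $\rea^q$. This does not change the regression.

The next lemma steers a family of systems, indexed by the unknown $\theta$, with one common gain. Generating polynomial dependence on a parameter by Lie brackets is the method of ensemble control \cite{LIKHA,AGR}. Identities like \eqref{bracket} below are familiar from work on the density property \cite{KALKUT}.

\begin{lemma}\em
\label{lem1}
Under Assumption \ref{ass1} there are $M>0$ and maps $K:\rea\times\rea^q\to\rea^{q\times p}$ and $f:\rea\times\rea^q\to\rea^q$, both $M$-periodic in the first argument, with these properties. The map $K$ is smooth and vanishes for $x$ outside a bounded set. The map $f$ is continuous, uniformly Lipschitz in $x$, and vanishes for $x\in\Theta$. For every $\theta\in\Theta$, all solutions of
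\begin{equation}
\label{avg}
\frac{dx}{ds}=K(s,x)[\psi(\theta)-\psi(x)]+f(s,x)
\end{equation}
satisfy $|x(M)-\theta|\le\frac12|x(0)-\theta|$.
\end{lemma}

\begin{proof}
{\em Step 1: realisable fields.} Consider smooth vector fields in $x\in\rea^q$ that depend smoothly on a parameter $\eta\in\rea^p$ and vanish for $x$ outside a bounded set. Those of the form $K(x)[\eta-\psi(x)]$ are called {\em basic}. A field $X$ is {\em realisable} if, for each $t\in\rea$, its flow $e^{tX}$ is a uniform limit on $\rea^q\times\psi(\Theta)$ of finite compositions of time-one flows of basic fields. The same composition must serve all $\eta$.

Realisable fields form a Lie algebra. To see this, recall the product formulas, valid for $t>0$,
\[
e^{t(X+Y)}=\lim_{n\to\infty}\big(e^{tX/n}\circ e^{tY/n}\big)^n,\qquad
e^{t[X,Y]}=\lim_{n\to\infty}\big(e^{-hY}\circ e^{-hX}\circ e^{hY}\circ e^{hX}\big)^n,\quad h=\sqrt{t/n}.
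\]
The limits are uniform, because the error in one step is $O(n^{-3/2})$ and the exact flows are uniformly Lipschitz on bounded time intervals. For fixed $n$, each factor is uniformly continuous and can be replaced by an approximating composition. Negative times are handled by changing signs.

Let $\mathcal A$ be the set of smooth functions $u(x,\eta)$ such that $uZ$ is realisable for every smooth compactly supported field $Z(x)$. It is a vector space, is closed under multiplication by smooth functions of $x$, and contains each $\eta_i-\psi_i(x)$. It is also closed under products. Indeed, let $u,v\in\mathcal A$, and let $\alpha(x)$ and $\omega(x)$ be smooth and compactly supported, with $\omega=1$ on the support of $\alpha$. For $X=u\alpha\,\partial_j$ and $Y=v\omega\,\partial_j$,
\begin{equation}
\label{bracket}
[X,x_jY]-[x_jX,Y]=X(x_j)\,Y+Y(x_j)\,X=2uv\alpha\,\partial_j.
\end{equation}
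The left side is realisable. Since $\alpha$ and $j$ are arbitrary, $uv\in\mathcal A$.

Now let $\pi:\rea^p\to\rea^q$ be polynomial. By Taylor's formula, $\pi(\eta)-\pi(\psi(x))$ is a polynomial in $\eta-\psi(x)$ with no constant term and with coefficients smooth in $x$. Its entries therefore belong to $\mathcal A$.

{\em Step 2: coarse phase.} Uniformly in $\theta\in\Theta$,
\[
(x-\theta)^\top D\psi(x)^\top[\psi(\theta)-\psi(x)]=-|D\psi(\theta)(x-\theta)|^2+O(|x-\theta|^3).
\]
Hence there are $\sigma>0$ and $r\in(0,d]$ such that
\begin{equation}
\label{local}
(x-\theta)^\top D\psi(x)^\top[\psi(\theta)-\psi(x)]\le-\sigma|x-\theta|^2\quad\text{if }\theta\in\Theta,\ |x-\theta|\le r.
\end{equation}
Put $\varepsilon:=r/4$. The inverse of $\psi$ on $\Theta_{2d}$ is continuous, so the Stone--Weierstrass theorem gives a polynomial map $\pi$ with $|\pi(\psi(x))-x|\le\varepsilon$ on $\Theta_{2d}$. Let $\omega$ be a smooth compactly supported function equal to one on $\Theta_{2d}$. By Step 1, the field
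\[
X=\omega(x)[\pi(\eta)-\pi(\psi(x))]
\]
is realisable. For $\eta=\psi(\theta)$ it differs from $\theta-x$ by at most $2\varepsilon$ on $\Theta_{2d}$.

While it remains in $\Theta_{2d}$, a trajectory of $X$ from $x_0\in\Theta_d$ stays within $2\varepsilon$ of the point $\theta+e^{-s}(x_0-\theta)$, which lies in $\Theta_d$. Since $2\varepsilon<d$, it never leaves $\Theta_{2d}$. After a time independent of $x_0$ and $\theta$, it is within $3\varepsilon$ of $\theta$.

Consequently, there are gains $K_1(x),\dots,K_n(x)$ such that, for every $\theta\in\Theta$, the composition $\Psi_\theta$ of the time-one flows of their basic fields maps $\Theta_d$ into the ball of radius $r$ about $\theta$. Every basic field vanishes at $x=\theta$ when $\eta=\psi(\theta)$. So $\Psi_\theta(\theta)=\theta$, and there is $B$, independent of $\theta$, with
\[
|\Psi_\theta(x)-\theta|\le\min\{r,\;B|x-\theta|\},\qquad\forall x\in\Theta_d.
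\]

{\em Step 3: fine phase.} Append the gain $K_{n+1}:=k_1\omega\,D\psi^\top$, where $k_1>0$ satisfies $Be^{-k_1\sigma}\le\frac12$. By \eqref{local}, the resulting composition $\Psi'_\theta$ satisfies
\begin{equation}
\label{half}
|\Psi'_\theta(x)-\theta|\le\tfrac12|x-\theta|,\qquad\forall x\in\Theta_d.
\end{equation}

{\em Step 4: distant initial conditions.} Let $\Pi$ be the Euclidean projection onto $\Theta$. Precede $\Psi'_\theta$ by the time-one flow of $-k_0(x-\Pi x)$, which is
\[
x^+=\Pi x+e^{-k_0}(x-\Pi x).
\]
By convexity, $|x^+-\theta|\le|x-\theta|$. If $x^+\in\Theta_d$, then \eqref{half} gives $|\Psi'_\theta(x^+)-\theta|\le\frac12|x-\theta|$.

Otherwise, $\varrho:=\dist(x^+,\Theta)$ satisfies $d<\varrho\le e^{-k_0}|x-\theta|$. Choose $R$ so that all the gains are supported in $\Theta_R$. The map $\Psi'_\theta$ preserves $\Theta_R$ and fixes every point outside it. Thus
\[
|\Psi'_\theta(x^+)-\theta|\le\varrho+R+\operatorname{diam}\Theta\le\Big(1+\frac{R+\operatorname{diam}\Theta}{d}\Big)e^{-k_0}|x-\theta|,
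\]
which is at most $\frac12|x-\theta|$ for large $k_0$.

Finally, take a smooth function $b\ge0$ supported in $(0,1)$ with unit integral. Put $M:=n+2$ and, for $0\le s\le M$,
\[
f(s,x):=-k_0b(s)(x-\Pi x),\qquad K(s,x):=\sum_{j=1}^{n+1}b(s-j)K_j(x).
\]
Extend both periodically. The period map of \eqref{avg} is $x\mapsto\Psi'_\theta(x^+)$.
\end{proof}

The estimator consists of \eqref{E} and
\begin{equation}
\label{est2}
\dot{\hat\theta}=\gamma\Big\{K(s,\hat\theta)Em\,[y-m^\top\psi(\hat\theta)]+f(s,\hat\theta)\Big\},\qquad\dot s=\gamma,\quad s(0)=0,
\end{equation}
with the gain schedule
\begin{equation}
\label{sched}
\gamma(t):=\frac{\gamma_0}{\rho^2(t)},\qquad\rho(t):=\Big\lceil\sup_{[0,t]}\,(1+\|E\|)(1+|m|^2)\Big\rceil.
\end{equation}
The signals $E$, $\rho$ and $s$ depend causally on $m$ alone, so the order is $q$. The constants in \eqref{pe} are not used in the design.

\begin{proposition}\em
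\label{pro4}
Let Assumption \ref{ass1} hold. There is $\gamma_0>0$, independent of the regressor, such that \eqref{E}, \eqref{est2}, \eqref{sched} has the following property. For every $m\in\mbox{PE}$ there is $C\ge1$ such that
\begin{equation}
\label{iss}
|\hat\theta(t)-\theta|\le Ce^{-(t-t_0)/C}|\hat\theta(t_0)-\theta|+C\sup_{[t_0,t]}|y-y_\theta|
\end{equation}
for all $\theta\in\Theta$, $t\ge t_0\ge0$, $\hat\theta(t_0)\in\rea^q$ and all measurements $y$. The constant $C$ depends on $m$ only through $T$, $\delta$ and $\sup|m|$.
\end{proposition}

\begin{proof}
The right side of \eqref{est2} is globally Lipschitz in $\hat\theta$ on bounded time intervals, so solutions exist and are unique. The function $\rho$ is nondecreasing and integer-valued, with a bound $\bar\rho$ determined by $T$, $\delta$ and $\sup|m|$. Time therefore splits into at most $\bar\rho$ intervals on which $\rho$ and $\gamma$ are constant.

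Consider one such interval. There $\|E\|$, $|Em|$ and $\|Emm^\top\|$ are at most $\rho$. Use $s$ as time and denote $d/ds$ by a prime. Write
\[
x:=\hat\theta,\qquad\chi:=\psi(\theta)-\psi(x),\qquad\nu:=y-y_\theta.
\]
Below, $c$ denotes constants that depend only on $\psi$, $K$, $f$ and $M$, and we take $\gamma_0\le1$. From \eqref{key},
\[
x'=K(I_p-\gamma E')\chi+f+KEm\nu,\qquad|x'|\le c\rho(|x-\theta|+|\nu|).
\]
Introduce $w:=x+\gamma K(s,x)E\chi$. Then
\[
w'=K\chi+f+KEm\nu+\gamma(K'E\chi+KE\chi'),
\]
where $K'$ is the derivative along the solution. We have
\[
\|K'\|\le c(1+|x'|),\qquad|\chi|\le c\min\{1,|x-\theta|\},\qquad|\chi'|\le c|x'|.
\]
Since $\gamma\rho^2=\gamma_0$, it follows that
\[
\gamma|K'E\chi+KE\chi'|\le c\gamma_0(|x-\theta|+|\nu|),\qquad|w-x|\le c\gamma_0|x-\theta|.
\]
For small $\gamma_0$, the quantities $|w-\theta|$ and $|x-\theta|$ are within a factor of two of each other.

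Let $A_\theta(s,x)$ be the right side of \eqref{avg}. It vanishes at $x=\theta$ and is Lipschitz in $x$, uniformly in $s$ and $\theta$. The estimates above give
\begin{equation}
\label{pert}
|w'-A_\theta(s,w)|\le c\gamma_0|w-\theta|+c\rho|\nu|.
\end{equation}
On any subinterval of $s$-length at most $M$, starting at $s_0$, Gronwall's inequality yields
\begin{equation}
\label{short}
|w(s)-\theta|\le c|w(s_0)-\theta|+c\rho\sup|\nu|.
\end{equation}
Insert \eqref{short} in \eqref{pert} and apply Gronwall's inequality again. On that subinterval, $w$ differs from the solution of \eqref{avg} with the same initial value by at most $c\gamma_0|w(s_0)-\theta|+c\rho\sup|\nu|$.

Fix $\gamma_0$ so small that this last coefficient $c\gamma_0$ is at most $\frac14$. By Lemma \ref{lem1}, over each complete period,
\[
|w((j+1)M)-\theta|\le\tfrac34|w(jM)-\theta|+c\rho\sup|\nu|.
\]
Iterate, use \eqref{short} for the incomplete periods, and return to the time $t$. For $t_1\le t_2$ in the closure of the interval we obtain
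\[
|\hat\theta(t_2)-\theta|\le c\exp\Big(-\frac{\gamma_0(t_2-t_1)}{c\bar\rho^2}\Big)|\hat\theta(t_1)-\theta|+c\bar\rho\sup_{[t_1,t_2]}|\nu|.
\]
Composing at most $\bar\rho$ such estimates proves \eqref{iss}.
\end{proof}

Take $\xi_0(\theta)=\theta$ and $\hat g=g(\Pi\hat\theta)$, with $\Pi$ the projection onto $\Theta$. Then \eqref{iss} implies P1 and P2. Together with Proposition \ref{pro1}, this gives the main result.

\begin{proposition}\em
\label{pro5}
Let Assumption \ref{ass1} hold and let $g:\Theta\to\rea$ be $C^1$ and not constant. The least order of an estimator of $g(\theta)$ that is alert for every PE regressor is exactly $q$. The least order for the whole vector $\theta$ is also $q$.
\end{proposition}

\begin{remark}\em
Vector measurements $y=m^\top\psi(\theta)$, with $m$ a matrix, have the same answer. The proof of Proposition \ref{pro4} is unchanged, and for the lower bound one sets all columns of $m$ but the first to zero.
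\end{remark}

\subsection{Discussion on overparameterisation}

\begin{itemize}
\item[(i)] The injectivity and rank conditions in Assumption \ref{ass1} are necessary for \eqref{iss}. Feed the estimator with $y_{\theta'}$, apply \eqref{iss} to both $\theta$ and $\theta'$, and let $t\to\infty$. This gives $|\theta-\theta'|\le C\sup|m|\,|\psi(\theta)-\psi(\theta')|$ on $\Theta$, which implies both conditions.
\item[(ii)] The dimension $p$ still appears on the regressor side, through the $pq$ entries of $QE$ in \eqref{est1} and the $p^2$ entries of $E$ in \eqref{est2}. We do not claim that these numbers are minimal. Neither estimator uses a determinant, an adjugate or an annihilator.
\item[(iii)] Both estimators rely on slow adaptation, whereas the scalar updates of DREM can be accelerated at will. Also, Lemma \ref{lem1} gives no useful bound on the period $M$. When \eqref{mon} holds, the explicit estimator \eqref{est1} is the one to use.
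\end{itemize}

\section{Concluding Remarks and Future Research}
\label{sec4}

Under Assumption \ref{ass1}, an estimator that is alert for all PE regressors needs exactly as many measurement-driven states as there are unknown parameters. Asking for only one parameter does not lower this number, and a nonlinear parameterisation does not raise it. In this setting, the $q-1$ filters of linear DREM cannot be reduced, while the measurement filters and the monotonicity condition of its nonlinear version can both be removed.

Two questions remain open. Proposition \ref{pro4} uses PE of the whole regressor, and we do not know whether order $q$ suffices under the weaker condition $\int_t^{t+T}|y_\theta-y_{\theta'}|^2d\tau\ge\delta|\theta-\theta'|^2$. It would also be useful to find the best convergence rate attainable at each order between $q$ and $p$.

\end{document}
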